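# THE ASYMPTOTIC MATRIX-VECTOR COMPLEXITY OF REGULARIZED TOTAL LEAST SQUARES PROBLEMS WITH A SMOOTHNESS CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized total least squares (RTLS) leads to a nonconvex minimization problem. Lampe and Voss [Electron. Trans. Numer. Anal., 31 (2008), pp. 12–24] solved test problems with about twenty matrix-vector products regardless of their dimension, and they noticed that the relevant smallest eigenvalue can be multiple. We present a deterministic method which, in exact arithmetic, encloses the global minimum of every RTLS problem, and we bound its error by a product of filter factors. We then consider problems with bounded data and solution, a multiplier bounded away from zero, a regularization matrix whose singular values grow at least like $j^s$, and at most $p$ eigenvalues in the lowest cluster. On this class the method reaches relative accuracy $\varepsilon$ with
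$$(1+o(1))\,\frac{p}{2s}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0)$$
products with the system matrix or its transpose, uniformly in the dimension. If the bounds defining the class are large enough, this number is optimal including its leading constant, even among randomized algorithms whose failure probability is below a constant depending on $p$. For $p=1$ a variant of the Nonlinear Arnoldi method attains the same rate locally.

**Key words.** Total least squares, regularization, superlinear convergence, query complexity, Nonlinear Arnoldi method.

**AMS subject classifications.** 65F15, 65F22, 65Y20, 90C26.

## 1. Introduction.

Fitting a linear model to measurements leads to a system
$$Ax\approx b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m, \tag{1.1}$$
in which $A$ is often as uncertain as $b$. Total least squares asks for the correction of $[A,b]$ of least Frobenius norm that makes (1.1) consistent. If the system stems from an ill-posed problem, one also requires $\|Lx\|\le\delta$, where $\delta>0$ and $L$ is typically a discretized derivative. Eliminating the correction gives the regularized total least squares (RTLS) problem
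$$\phi(x):=\frac{\|Ax-b\|^2}{1+\|x\|^2}=\min!\quad\text{subject to }\|Lx\|\le\delta. \tag{1.2}$$

Golub, Hansen, and O'Leary [7] derived the first order conditions of (1.2). Sima, Van Huffel, and Golub [16] solved it through quadratic eigenproblems. Renaut and Guo [13] used the smallest eigenvalue of
$$B(\theta)=M+\theta N,\qquad M:=C^TC,\quad C:=[A,b],\quad N:=\begin{bmatrix}L^TL&0\\0&-\delta^2\end{bmatrix},$$
and adjusted $\theta$ until the eigenvector meets the constraint. Lampe and Voss [9] showed that this eigenvalue may be multiple at the final parameter $\hat\theta$, a situation we call the hard case. They also kept one search space of the Nonlinear Arnoldi method [18] for all values of $\theta$, and observed that 18 to 25 products sufficed for $n$ between 1000 and 4000. Their paper gives no bound for this number.

The known complexity bounds do not explain it. Beck, Ben-Tal, and Teboulle [1] find a global $\varepsilon$-solution in $O(n^3\log(1/\varepsilon))$ operations. Beck and Teboulle [2] need $O(\sqrt{\log(1/\varepsilon)})$ generalized trust-region subproblems of full size. For such a subproblem the randomized method of Wang and Kılınç-Karzan [19] takes $\varepsilon^{-1/2}\log n$ products up to logarithmic factors. Wang, Lu, and Kılınç-Karzan [20] obtain a linear rate, which degenerates as the hard case is approached. These methods do not exploit that $L$ is known explicitly and penalizes oscillations. Lower bounds are known for linear systems and eigenvalue problems [3, 5, 15, 17], and, up to logarithmic factors, for convex quadratics with decaying spectrum [10].

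In this paper we determine the cost of (1.2) at high accuracy. We first give a method that returns guaranteed bounds for the global minimum. For every RTLS problem its error is bounded by a product of filter factors (Theorem 3.1). Definition 2.3 then introduces a class of uniformly bounded problems in which $L$ has order $s$ and at most $p$ eigenvalues of $B(\hat\theta)$ are close to the smallest one. On this class the error after $2k$ products is at most
$$(c_1/k)^{4sk/p}$$
(Theorem 3.4). Conversely, for large $k$ and large enough bounds in the definition of the class, every algorithm errs by at least $(c_2/k)^{4sk/p}$ with a fixed positive probability on some problem of the class (Theorem 4.1). So the multiple eigenvalues found in [9] govern the complexity: a cluster of size $p$ makes the worst case asymptotically $p$ times as expensive.

Our lower models are the intermediate problems of Weinstein and Aronszajn [21], which can also be viewed as Nyström approximations or symmetric rank-one updates. Determinants have been used to prove convergence rates for GMRES [11], greedy reduced bases [6], and quasi-Newton methods [14]. Conditioning a random matrix on adaptively chosen products is the standard tool of [3, 17]. What is new here is the global bound for the nonconvex problem and the matching exponents.

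Section 2 collects the optimality conditions and defines the problem class. Section 3 contains the method, its analysis, and a local result for the Nonlinear Arnoldi method. Section 4 proves the lower bound.

Throughout, a *product* is one multiplication of a vector by $A$ or by $A^T$. The data $L,\delta,b$ are given explicitly. Only products are counted, and all other computations are assumed exact. Norms are Euclidean or spectral, and $\sigma_1\ge\sigma_2\ge\dots$ denote singular values. For a matrix $X$ with columns $x_1,\dots,x_k$ let $\operatorname{vol}X=\det(X^TX)^{1/2}$. This is the product of the singular values, and also the product of the distances of each column from the span of its predecessors. In particular,
$$\operatorname{vol}(\Phi X)\le\sigma_1(\Phi)\cdots\sigma_k(\Phi)\,\|x_1\|\cdots\|x_k\|. \tag{1.3}$$

## 2. Regularized Total Least Squares.

Let
$$\mathcal Y:=\{y\in\mathbb R^{n+1}\setminus\{0\}:y^TNy\le0\},\qquad \rho(y):=\frac{y^TMy}{y^Ty},\qquad \mu:=\min_{y\in\mathcal Y}\rho(y).$$
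The vector $y=(x^T,-1)^T$ lies in $\mathcal Y$ exactly if $x$ is feasible, and then $\rho(y)=\phi(x)$. If $y=(x^T,0)^T\in\mathcal Y$, then $Lx=0$ and $\phi(tx)\to\rho(y)$ as $t\to\infty$. Hence $\mu$ is the infimum in (1.2). We accept every $y\in\mathcal Y$ as an approximate solution and call $1-\mu/\rho(y)$ its *relative error* (zero if $\rho(y)=0$).

We use the following form of the S-lemma; see [12].

**THEOREM 2.1.** *Let $S$ and $N$ be symmetric, and let $N$ have a negative eigenvalue. If $y^TSy\ge0$ whenever $y^TNy\le0$, then $S+\theta N\succeq0$ for some $\theta\ge0$. For this $\theta$, every $y$ with $y^TNy\le0$ and $y^TSy=0$ satisfies $(S+\theta N)y=0$ and $\theta\,y^TNy=0$.*

Applying it to $M-\mu I$, we fix a multiplier $\hat\theta\ge0$ with
$$T:=B(\hat\theta)-\mu I\succeq0 .$$
Then $\hat\theta$ maximizes the concave function $\lambda_{\min}(B(\theta))$ on $[0,\infty)$, whose right derivative is the function $g$ of [9]. Moreover,
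$$y^TTy\le\|Cy\|^2-\mu\|y\|^2\qquad\text{for }y\in\mathcal Y. \tag{2.1}$$

**DEFINITION 2.2.** *The $j$th filter factor $f_j\in[0,\infty]$ is the infimum of all $f\ge0$ such that $y^TMy\le f\,y^TTy$ on some subspace of codimension less than $j$.*

The sequence $f_j$ is nonincreasing, and $f_{p+1}<\infty$ if $\lambda_{\min}(B(\hat\theta))$ has multiplicity at most $p$. If $A^TA+\hat\theta L^TL-\mu I$ is positive definite, the $j$th largest eigenvalue of
$$(A^TA+\hat\theta L^TL-\mu I)^{-1}A^TA$$
lies between $f_{j+1}$ and $f_j$. Without the shift $\mu$, these eigenvalues are the filter factors of Tikhonov regularization [8].

Let $\ell_1^2\le\dots\le\ell_n^2$ be the eigenvalues of $L^TL$.

**DEFINITION 2.3.** *For $s>0$, $p\in\mathbb N$, and $\kappa\ge1$, the class $\mathcal P(s,p,\kappa)$ consists of the RTLS problems, of any dimensions, such that*

*(a) $\|C\|\le\kappa$, $\ 1/\kappa\le\delta\le\kappa$, and (1.2) has a solution $\hat x$ with $\|\hat x\|\le\kappa$;*

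*(b) $1+\ell_j^2\ge j^{2s}/\kappa$ for all $j$;*

*(c) $\hat\theta\ge1/\kappa$;*

*(d) at most $p$ eigenvalues of $B(\hat\theta)$, counted with multiplicity, are less than $\mu+1/\kappa$.*

The first difference matrix, divided by the mesh size $1/n$, satisfies (b) with $s=1$.

For a problem in this class put $\hat y:=(\hat x^T,-1)^T$, $J:=\operatorname{diag}(I+L^TL,1)$, and $N_0:=N-J$. The last diagonal entry of $T$ is nonnegative, so $\hat\theta\delta^2\le\|b\|^2$. From (a)–(c) and Theorem 2.1 we therefore get
$$\|N_0\|\le c,\qquad T\succeq J/\kappa-cI,\qquad \sigma_j(J^{-1/2})\le cj^{-s},\qquad T\hat y=0,\qquad \hat y^TN\hat y=0. \tag{2.2}$$
Here and below, $c$ stands for positive constants that depend only on $s,p,\kappa$.

**REMARK 2.4.** The estimates (2.2) do not use (d), and they imply (d) for some $p$ depending only on $s$ and $\kappa$. Thus (d) excludes neither the hard case nor problems close to it. It only records the size of the cluster.

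## 3. Numerical method.

### 3.1. Global convergence.

Projecting $B(\theta)$ onto a search space gives upper bounds for $\mu$, and these cannot reveal that a better direction has been missed. We keep a search space in the range of $C$ instead. If $U$ has orthonormal columns and $Z=C^TU$, then $ZZ^T\preceq M$. Replacing $M$ by $ZZ^T$ therefore gives a lower bound for $\mu$. Algorithm 1 minimizes this lower model and then makes it exact at the minimizer.

> **Algorithm 1** RTLS by lower models
>
> **Require:** tolerance $\varepsilon\ge0$; the matrices $U$ and $Z$ are initially empty
>
> **for** $i=1,2,\dots$ **do**
> 1. find $y_i\in\mathcal Y$ minimizing $\|Z^Ty\|^2/\|y\|^2$, and let $\mu_i$ be the minimum
> 2. set $r_i=(I-UU^T)Cy_i$ and $\gamma_i=\|r_i\|^2/\|Cy_i\|^2$, with $\gamma_i=0$ if $Cy_i=0$
> 3. **if** $\gamma_i\le\varepsilon$ **then** return $y_i$
> 4. set $u_i=r_i/\|r_i\|$, $\ U=[U,u_i]$, $\ Z=[Z,C^Tu_i]$

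Each iteration takes two products. The numbers $\mu_i$ are nondecreasing, and
$$(1-\gamma_i)\rho(y_i)=\mu_i\le\mu\le\rho(y_i). \tag{3.1}$$
Hence $\gamma_i$ is a computable bound for the relative error of $y_i$. For the analysis we take $\varepsilon=0$ and set $\varepsilon_k:=\min_{i\le k}\gamma_i$, which is zero once the algorithm has stopped.

**THEOREM 3.1.** *For every RTLS problem and all integers $1\le p<k$ with $f_{p+1}<\infty$,*
$$\varepsilon_k\le\frac{\mathrm ek}{p}\,\big(f_{p+1}f_{p+2}\cdots f_k\big)^{1/p}.$$

*Proof.* Assume $\varepsilon_k>0$, scale each $y_i$ so that $\|r_i\|=1$, and let $Y=[y_1,\dots,y_k]$. The distance of $Cy_i$ from the span of $Cy_1,\dots,Cy_{i-1}$ is $\|r_i\|$. Hence $\det(Y^TMY)=1$. By (2.1) and $\mu_i\le\mu$,
$$y_i^TTy_i\le\|Cy_i\|^2-\mu_i\|y_i\|^2=\|r_i\|^2=1,\qquad \|Cy_i\|^2\le1/\varepsilon_k. \tag{3.2}$$
With $\eta:=p\varepsilon_k/k$, Hadamard's inequality yields
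$$\det\big(Y^T(T+\eta M)Y\big)\le(1+p/k)^k\le\mathrm e^p. \tag{3.3}$$

Let $0\le t_1\le\dots\le t_k$ be the eigenvalues of the definite pencil $(Y^TTY,Y^TMY)$. There is a subspace of dimension $j$ on which $M$ is positive definite and $y^TTy\le t_j\,y^TMy$. It meets every subspace of codimension less than $j$ nontrivially. Thus $t_jf_j\ge1$ for $j>p$.

The determinant in (3.3) equals $\prod_j(t_j+\eta)$, which is at least $\eta^p/(f_{p+1}\cdots f_k)$. Solving for $\eta$ gives the assertion. ☐

The multipliers of the model problems do not occur in this proof. By (3.2), all iterates are controlled by the single matrix $T$, which the algorithm never knows.

**COROLLARY 3.2.** *Let $\hat\theta>0$, and let $p-1$ be the number of indices $j$ with $\hat\theta\ell_j^2\le\mathrm e\|C\|^2$. Then $\varepsilon_k\le(k/p)\,\mathrm e^{2-k/p}$ for all $k>p$.*

*Proof.* Let $y=(x^T,0)^T$, where $x$ is orthogonal to the first $p-1$ eigenvectors of $L^TL$. These vectors form a subspace of codimension $p$. Since $\mu\le\|C\|^2$,
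$$y^TTy\ge\|Ax\|^2+(\mathrm e-1)\|C\|^2\|x\|^2\ge\mathrm e\,y^TMy.$$
So $f_{p+1}\le1/\mathrm e$, and Theorem 3.1 applies. ☐

**REMARK 3.3.** Line 1 does not involve $A$. By Theorem 2.1 it amounts to maximizing $\lambda_{\min}(ZZ^T+\theta N)$. If a fast transform diagonalizes $L^TL$, as the cosine transform does for first differences, this matrix is diagonal plus rank at most $i-1$. Its inertia at a trial shift then costs $O(ni^2)$ operations.

### 3.2. The rate of convergence.

Theorem 3.1 uses only that the model value of $y_i$ does not exceed $\mu$. Using also that $y_i$ is an eigenvector of the model doubles the exponent.

**THEOREM 3.4.** *There is $c_1=c_1(s,p,\kappa)$ such that, for every problem in $\mathcal P(s,p,\kappa)$ and every $k\ge1$, Algorithm 1 satisfies*
$$\varepsilon_k\le(c_1/k)^{4sk/p}.$$

*Proof.* Since $\varepsilon_k\le1$, it suffices to consider large $k$. Assume $\varepsilon_k>0$ and scale the $y_i$ as before.

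Let $Q$ be the spectral projector of $T$ for the eigenvalues below $1/\kappa$. It has rank at most $p$, and $\tilde T:=T+Q\succeq I/\kappa$. Together with (2.2) this gives $J\preceq c\tilde T$. Hence
$$\|\tilde T^{-1/2}N\tilde T^{-1/2}\|\le c,\qquad \sigma_j(S)\le cj^{-s}\quad\text{for }S:=C\tilde T^{-1/2}. \tag{3.4}$$
As $T=\tilde T$ on the null space of $Q$, it follows that $f_{p+j}\le\sigma_j(S)^2\le cj^{-2s}$.

Put $k':=\lceil\sqrt k\,\rceil$. Theorem 3.1 shows that $\varepsilon_{k'}\le\mathrm e^{-k'}$ for large $k$. By (3.1) and the monotonicity of $\mu_i$,
$$\Delta_i:=\mu-\mu_i\le c\,\mathrm e^{-k'}\qquad\text{for }i>k'. \tag{3.5}$$

Let $\theta_i$ be the multiplier that Theorem 2.1 provides for the $i$th model. Then $ZZ^T+\theta_iN-\mu_iI$ is positive semidefinite and annihilates $y_i$. Therefore
$$X:=B(\theta_i)-\mu_iI=T+(\theta_i-\hat\theta)N+\Delta_iI\succeq0 .$$
By (2.2),
$$\hat y^TX\hat y=\Delta_i\|\hat y\|^2,\qquad e_{n+1}^TX\hat y=(\theta_i-\hat\theta)\delta^2-\Delta_i,\qquad e_{n+1}^TXe_{n+1}\le\|b\|^2 .$$
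The Cauchy–Schwarz inequality for $X$ now gives
$$|\theta_i-\hat\theta|\le c\sqrt{\Delta_i}. \tag{3.6}$$

In iteration $i$ we have $(M-ZZ^T)y_i=C^Tu_i$. The eigenvalue equation of the model thus reads
$$Ty_i=C^Tu_i+D_iy_i,\qquad D_i:=(\hat\theta-\theta_i)N-\Delta_iI.$$
Write $y_i=Qy_i+d_i$. Then $\|\tilde T^{1/2}d_i\|\le1$ by (3.2). Adding $Qy_i$ to both sides and multiplying by $C\tilde T^{-1}$ gives
$$Cy_i=SS^Tu_i+C\tilde T^{-1}D_id_i+C\tilde T^{-1}(D_i+I)Qy_i. \tag{3.7}$$
For $i>k'$ the second term has norm at most $c\,\mathrm e^{-k'/2}$, by (3.4)–(3.6). The third term lies in the range of $C\tilde T^{-1}[Q,NQ]$, which does not depend on $i$ and has dimension at most $2p$.

Let $W:=C[y_{k'+1},\dots,y_k]$. Each column has distance at least one from the span of its predecessors, so $\operatorname{vol}W\ge1$. Its singular values satisfy
$$\sigma_1(W)\le\sqrt{k/\varepsilon_k},\qquad \sigma_{p+1}(W)\le c\sqrt k,\qquad \sigma_{2p+j}(W)\le cj^{-2s}+c\sqrt k\,\mathrm e^{-k'/2}\le cj^{-2s}$$
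for $j\le k$. The first bound follows from (3.2), and the second from $\|Cy_i-CQy_i\|\le\|S\|$. The third follows from (3.7) and the orthonormality of the $u_i$. Multiplying, we obtain
$$1\le(k/\varepsilon_k)^{p/2}\,(c\sqrt k)^p\,c^k\,\big((k-k'-2p)!\big)^{-2s}.$$
Finally, $(k-k'-2p)!\ge k!/k^{k'+2p}\ge(k/c)^k$, and so $\varepsilon_k^p\le c^kk^{-4sk}$. ☐

### 3.3. Nonlinear Arnoldi.

We now consider the reuse of search spaces proposed in [9], in the variant that updates $\theta$ after every expansion. The matrix $J^{-1}$ plays the role of the preconditioner $PC\approx N^{-1}$ used there.

> **Algorithm 2** Nonlinear Arnoldi with parameter update
>
> **Require:** a subspace $\mathcal V_1$ containing $e_{n+1}$
>
> **for** $i=1,2,\dots$ **do**
> 1. find $y_i$ minimizing $\rho$ on $\mathcal Y\cap\mathcal V_i$, with value $\rho_i$ and multiplier $\theta_i$
> 2. set $r_i=(B(\theta_i)-\rho_iI)y_i$ and $\mathcal V_{i+1}=\mathcal V_i+\operatorname{span}\{J^{-1}r_i\}$

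Once $C\mathcal V_1$ is known, each iteration takes two products. Theorem 2.1, applied on $\mathcal V_i$, gives $r_i\perp\mathcal V_i$ and $\theta_i\,y_i^TNy_i=0$.

**THEOREM 3.5.** *There are $c_0,c>0$, depending only on $s$ and $\kappa$, with the following property. If the problem belongs to $\mathcal P(s,1,\kappa)$ and $\rho_1-\mu\le c_0$, then*
$$\rho_k-\mu\le(c/k)^{4sk}(\rho_1-\mu)\qquad\text{for all }k\ge1.$$

*Proof.* Let $\Delta_i:=\rho_i-\mu$, a nonincreasing sequence. We may assume that $k$ is large and $\Delta_k>0$.

By (2.1) and (d), the sine of the angle between $y_i$ and $\hat y$ is at most $\sqrt{\kappa\Delta_i}$. For small $c_0$ we can thus scale $y_i=\hat y+d_i$ with $e_{n+1}^Td_i=0$ and $\|d_i\|\le c\sqrt{\Delta_i}$. Since $d_i^TTd_i\le\Delta_i\|y_i\|^2$, (2.2) gives $\|J^{1/2}d_i\|\le c\sqrt{\Delta_i}$.

The last component of
$$r_i=Td_i+(\theta_i-\hat\theta)Ny_i-\Delta_iy_i$$
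vanishes, which shows that $|\theta_i-\hat\theta|\le c\sqrt{\Delta_i}$. For small $c_0$ it follows that $\theta_i>0$. Hence $y_i^TNy_i=0$ and $\hat y^TNy_i=-\frac12d_i^TNd_i$. Using $y_i^Tr_i=0$, we find
$$d_i^Tr_i=-\hat y^Tr_i=\Delta_i\,\hat y^Ty_i+\tfrac12(\theta_i-\hat\theta)\,d_i^TNd_i\ge\Delta_i/2 .$$
Therefore $\beta_i:=\|J^{-1/2}r_i\|\ge\sqrt{\Delta_i}/c$.

The vectors $v_i:=J^{-1/2}r_i/\beta_i$ are orthonormal. Write $r_i=\theta_iJy_i+K_iy_i$ with $K_i:=M+\theta_iN_0-\rho_iI$, and put
$$z_i:=\Delta_i^{-1/2}J^{-1/2}(K_{i+1}y_{i+1}-K_iy_i).$$
For $j>i$ the residual $r_j$ is orthogonal to $y_i$ and $y_{i+1}$. Thus $v_{i+1}^Tz_i=\beta_{i+1}/\sqrt{\Delta_i}$, and $v_j^Tz_i=0$ for $j>i+1$. By this triangular structure,
$$\operatorname{vol}[z_i,\dots,z_{j-1}]\ge c^{-(j-i)}\sqrt{\Delta_j/\Delta_i}\qquad\text{for }i<j\le k. \tag{3.8}$$

With $K:=M+\hat\theta N_0-\mu I$ we have
$$K_{i+1}y_{i+1}-K_iy_i=K(d_{i+1}-d_i)+(K_{i+1}-K_i)\hat y+O(\Delta_i). \tag{3.9}$$
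In particular $\|J^{1/2}z_i\|\le c$. Combining (3.8) with (1.3) for $\Phi=J^{-1/2}$ gives $\Delta_j\le c^j((j-1)!)^{-2s}$. Hence $\Delta_{k'}\le\mathrm e^{-k'}$ for $k'=\lceil\sqrt k\,\rceil$.

For $i\ge k'$, (3.9) shows that $z_i=\Phi x_i$ with $\|x_i\|\le c$, where now
$$\Phi:=\big[J^{-1/2}KJ^{-1/2},\ J^{-1/2}N_0\hat y,\ J^{-1/2}\hat y,\ \mathrm e^{-k'/2}I\big].$$
Since $\sigma_{2j-1}(J^{-1/2}KJ^{-1/2})\le\|K\|\,\sigma_j(J^{-1/2})^2$, we have $\sigma_j(\Phi)\le cj^{-2s}$ for $j\le k$. A second use of (3.8) and (1.3) yields
$$\Delta_k\le c^k\big((k-k')!\big)^{-4s}\Delta_{k'}\le(c/k)^{4sk}\Delta_1 .\qquad☐$$

By Theorem 3.4, a bounded number of steps of Algorithm 1 provides an admissible starting space. Some condition on that space is necessary in general.

**EXAMPLE 3.6.** For Example 2.8 of [9],
$$M=\begin{bmatrix}1&0&1\\0&1&0\\1&0&6\end{bmatrix},\qquad N=\operatorname{diag}(2,1,-3),\qquad \mu=2 .$$
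The space $\operatorname{span}\{e_1,e_3\}$ is invariant under $M$ and $N$. Started with this space, Algorithm 2 has residual zero at $x=(\sqrt{3/2},0)^T$, although $\phi(x)\approx2.02$. By (3.1), the stopping test of Algorithm 1 cannot be misled in this way.

## 4. Lower bound.

An algorithm may choose its products adaptively and at random, and it may perform arbitrary measurable computations between them.

**THEOREM 4.1.** *For all $s>0$ and $p\in\mathbb N$ there are $\kappa_0,c_2,k_0>0$ with the following property. Let $k\ge k_0$, and consider any algorithm that returns some $y\in\mathcal Y$ after at most $2k$ products. Then there is a problem in $\mathcal P(s,p,\kappa_0)$ with $n\le8k+p+8$ on which, with probability at least $\pi_p:=8^{-p(p+1)/2}/25$, the relative error of $y$ is at least*
$$(c_2/k)^{4sk/p}.$$

We first show that a part of the solution of a certain random linear system stays hidden from any algorithm. We then embed this system into an RTLS problem whose minimum depends on the hidden part. In this section $k$ is large, constants depend only on $s$ and $p$, and
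$$q:=2k+2,\qquad d:=4q,\qquad p':=\max\{p,2\},\qquad \zeta_0:=q^{-s},\qquad h_0:=\tfrac14(\zeta_0/16)^{q/p}.$$

### 4.1. Hidden components.

Let $G\in\mathbb R^{d\times d}$ have independent $N(0,1/d)$ entries. Then $\|G\|\le3$ with probability at least $1-\mathrm e^{-d/2}$; see [4, Theorem II.13].

Consider a deterministic procedure that performs $q$ adaptive multiplications by $G$ or $G^T$. Let $\mathcal V$ be the span of the vectors multiplied by $G$, and $\mathcal U$ the span of those multiplied by $G^T$. We may assume that each of the two families of vectors is orthonormal.

At every stage, conditionally on the results so far, the block of $G$ that maps $\mathcal V^\perp$ to $\mathcal U^\perp$ has independent $N(0,1/d)$ entries. This follows by induction from rotational invariance, because each multiplication reveals one row or one column of that block.

Let $E$ consist of the first $p'$ columns of $I_d$. For $\zeta\in[\zeta_0/2,2\zeta_0]$ and $w\in\mathbb R^{p'}$ define $u,v\in\mathbb R^d$ by
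$$\mathcal K\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}Ew\\0\end{bmatrix},\qquad \mathcal K:=\begin{bmatrix}I&\zeta G\\\zeta G^T&-I\end{bmatrix}. \tag{4.1}$$
Since $\mathcal K^2\succeq I$, we have $\|\mathcal K^{-1}\|\le1$. If $\|G\|\le4$, then $\zeta\|G\|\le1$ and $\|\mathcal K\|\le2$. Let $u_\perp$ and $v_\perp$ be the components of $u$ and $v$ orthogonal to the final spaces $\mathcal U$ and $\mathcal V$, and set
$$h(w):=(\|u_\perp\|^2+\|v_\perp\|^2)^{1/2}.$$

**LEMMA 4.2.** *For every $\alpha>0$ there is $\beta>0$ such that the following holds for large $q$, outside an event of probability at most $q^{-\alpha q}$. If $\|G\|\le4$, then for all $\zeta\in[\zeta_0/2,2\zeta_0]$:*

*(i) every $p$-dimensional subspace of $\mathbb R^{p'}$ contains a unit vector $w$ with $h(w)\ge h_0$;*

*(ii) $\min\{\|u_\perp\|,\|v_\perp\|\}\ge q^{-\beta}h(w)$ for all $w$.*

*Proof.* At any stage let $\mathcal L:=\mathcal U+G\mathcal V+\operatorname{range}E$ and $\mathcal R:=\mathcal V+G^T\mathcal U$. Then $\dim\mathcal L\le2q$ and $\dim\mathcal R\le q$.

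(i): Let $\chi_t$ be the distance of the $t$th result from the preceding $\mathcal L$ if $G$ was applied, and from the preceding $\mathcal R$ if $G^T$ was applied. Conditionally on the past, $d\chi_t^2$ is chi-square distributed with at least $2q$ degrees of freedom. The conditional mean of $\chi_t^{-q}$ is therefore at most
$$(d/2)^{q/2}\,\Gamma(q/2)/\Gamma(q)\le2^q .$$
By Markov's inequality, $\prod_t\chi_t\ge4^{-q}$ except with probability $2^{-q^2}$.

Let $V\in\mathbb R^{2d\times q}$ contain the multiplied vectors in their order, embedded as an orthonormal basis of $\mathcal U\times\mathcal V$. Let $\Pi$ be the orthogonal projector onto the complement of $\operatorname{range}E\times\{0\}$. The columns of $\Pi\mathcal KV$ before the $t$th lie in the space $\mathcal L\times\mathcal R$ of that stage, and the $t$th column has distance at least $\zeta\chi_t$ from it. Hence
$$\operatorname{vol}(\Pi\mathcal KV)\ge(\zeta/4)^q. \tag{4.2}$$

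As $w$ ranges over a $p$-dimensional subspace, the solutions of (4.1) form a $p$-dimensional subspace $\mathcal Z$ of the null space of $\Pi\mathcal K$. Let $\bar h$ be the largest distance of a unit vector of $\mathcal Z$ from $\operatorname{range}V$. If $\bar h\le1/2$, then
$$\|\Pi\mathcal KVV^Tz\|\le2\bar h\|z\|\le4\bar h\|V^Tz\|\qquad\text{for }z\in\mathcal Z.$$
So $p$ singular values of $\Pi\mathcal KV$ are at most $4\bar h$, and the others are at most $2$. Now (4.2) gives $\bar h\ge\frac12(\zeta/8)^{q/p}\ge2h_0$. This bound is trivial if $\bar h>1/2$. A unit vector of $\mathcal Z$ belongs to some $w$ with $\|w\|\le2$, and (i) follows.

(ii): Let $G_1$ be the block of $G$ from $\mathcal R\cap\mathcal V^\perp$ to $\mathcal L^\perp$, and $G_2$ the block of $G^T$ from $\mathcal L\cap\mathcal U^\perp$ to $\mathcal R^\perp$, for the final spaces. Conditionally on all results, each block is Gaussian. It has at most $2q$ columns and at least $q$ more rows than columns.

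Put $\vartheta:=q^{-\alpha-1}$. A given column lies within $\vartheta/\sqrt d$ of the span of the others with probability at most $\vartheta^q$. Hence, except with probability $4q\vartheta^q$, we have $\|G_jx\|\ge(\vartheta/d)\|x\|$ for all $x$ and $j=1,2$.

Split $u_\perp=u'+u''$ and $v_\perp=v'+v''$, where $u''$ and $v''$ are the orthogonal projections onto $\mathcal L^\perp$ and $\mathcal R^\perp$. Projecting the equations (4.1) gives
$$u''=-\zeta P_{\mathcal L^\perp}Gv_\perp,\qquad v''=\zeta P_{\mathcal R^\perp}G^Tu_\perp .$$
Thus $\|v''\|\le\|u_\perp\|$ and $\zeta\|G_1v'\|\le\|u''\|+\|v''\|\le2\|u_\perp\|$. It follows that
$$\|v_\perp\|\le\big(1+2d/(\zeta\vartheta)\big)\|u_\perp\|.$$
Using $G_2$ gives the same inequality with $u$ and $v$ interchanged. This proves (ii). The two exceptional probabilities add up to at most $q^{-\alpha q}$. ☐

### 4.2. A family of hard problems.

Put $\tau:=2^{-q}$, $\eta:=\tau^3h_0^2$, and $\ell^2:=\zeta_0^{-2}+3$. We reorder the coordinates as $y=(w,y_2)\in\mathbb R^{p'}\times\mathbb R^d$, where the last entry of $w$ is the one that multiplies $b$. Define
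$$C=\begin{bmatrix}H^{1/2}&0\\\tau E&G\end{bmatrix},\qquad N=\begin{bmatrix}N_1&0\\0&\ell^2I\end{bmatrix},\qquad N_1:=\operatorname{diag}(I_{p'-1},-1). \tag{4.3}$$
Thus $\delta=1$ and $L=\operatorname{diag}(I_{p'-1},\ell I_d)$. The symmetric matrix $H$ will be close to
$$H_0:=3I-N_1\quad\text{if }p\ge2,\qquad H_0:=\begin{bmatrix}3&1\\1&5\end{bmatrix}\quad\text{if }p=1.$$

By (4.1), the function $y_2\mapsto\|\tau Ew+Gy_2\|^2+\zeta^{-2}\|y_2\|^2$ is minimal at $y_2=-\tau\zeta v$. At this point $\tau Ew+Gy_2=\tau u$, and the minimum is $\tau^2w^TE^Tu$.

For $p\ge2$ take $\zeta=\zeta_0$. Completing the square gives
$$y^T(B(1)-3I)y=w^T\Sigma w+(y_2+\tau\zeta_0v)^T(G^TG+\zeta_0^{-2}I)(y_2+\tau\zeta_0v), \tag{4.4}$$
where
$$\Sigma:=H-H_0+\tau^2E^T(I+\zeta_0^2GG^T)^{-1}E.$$
Let $\Omega:=\{w:\|w\|=1,\ w^TN_1w=0\}$, and define a norm on symmetric matrices by
$$\|\Sigma\|_*:=\max\Big\{\max_{w\in\Omega}|w^T\Sigma w|,\ \tau\|\Sigma\|\Big\}\le\|\Sigma\|.$$

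We call $(H,G)$ *admissible* if $\|G\|\le4$ and, in addition, $H=H_0$ for $p=1$ or $\|\Sigma\|_*\le8\eta$ for $p\ge2$. In the latter case $\|\Sigma\|\le8\eta/\tau\le\tau^2$ and $\|H-H_0\|\le2\tau^2$.

**LEMMA 4.3.** *There is $\kappa_0$ such that, for large $q$, all admissible problems belong to $\mathcal P(s,p,\kappa_0)$. Uniformly among them, $\hat\theta\to1$ and $\mu\to3$ as $q\to\infty$. If $p\ge2$, then*
$$\mu=3+\min_{w\in\Omega}w^T\Sigma w+O(\tau\eta). \tag{4.5}$$

*Proof.* We have $B(\theta)=\operatorname{diag}(H_0+\theta N_1,\ G^TG+\theta\ell^2I)+O(\tau)$. On $[1/2,2]$ the eigenvalues of the second block tend to infinity. The smallest eigenvalue of the first block is $3-|\theta-1|$ if $p\ge2$, and $4-\sqrt{1+(\theta-1)^2}$ if $p=1$. By concavity, $\hat\theta\to1$ and $\mu\to3$.

For $p=1$ the second eigenvalue of $B(\hat\theta)$ tends to $5$. This gives (c) and (d) in both cases. Conditions (a) and (b) follow from (4.3), because $L\succeq I$ and $n\le5q$.

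Let $p\ge2$. On the cone $y^TNy=0$, the left side of (4.4) equals $(\rho(y)-3)\|y\|^2$. Moreover, $\ell\,\|\tau\zeta_0v\|\le2\tau\|w\|$. Hence the last entry of any $w\in\Omega$ can be changed by $O(\tau^2)$ so that the corresponding vector $(w,-\tau\zeta_0v)$ lies on the cone. This proves "$\le$" in (4.5), with an error $O(\tau^2\|\Sigma\|)=O(\tau\eta)$.

Conversely, let $(w,y_2)$ be a unit minimizer. It lies on the cone because $\hat\theta>0$. By the bound just proved, the last term of (4.4) is $O(\|\Sigma\|)=O(\tau^2)$. Thus $\ell^2\|y_2\|^2=O(\tau^2)$, and $w$ is within $O(\tau^2)$ of $\Omega$. Since $\mu-3\ge w^T\Sigma w$, we obtain "$\ge$". ☐

*Proof of Theorem 4.1.* Draw $G$ from the Gaussian law conditioned on $\|G\|\le4$. If $p\ge2$, draw $\Sigma$ independently and uniformly from the ball $\|\Sigma\|_*\le8\eta$, which determines $H$. By averaging, it suffices to treat a deterministic algorithm on this random problem.

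We reveal $H$ to the algorithm. A product then amounts to one multiplication by $G$ or $G^T$. One further multiplication evaluates $\tilde\mu:=\rho(y)$ at the output, and we pad the number of multiplications to $q$. We say that the algorithm *fails* if $\tilde\mu\ge\mu+\eta$.

*Step 1: Lemma 4.2 remains applicable.* This needs an argument for $p\ge2$, where $H$ carries information about $G$. Consider the reference law under which $G$ is Gaussian and $H$ is independent and uniform on $\|H-H_0\|\le1$. With respect to it, our law has a density that is constant on the admissible set and at most
$$2(8\eta)^{-p(p+1)/2}\le q^{(2sp+1)q}.$$
Apply Lemma 4.2 with $\alpha=2sp+2$ for each fixed $H$. Under our law its conclusions hold with probability $1-o(1)$.

*Step 2: A direction in which the problem is unresolved.* If $p\ge2$, let $\zeta=\zeta_0$, and let $w_0$ maximize $h$ on $\Omega$. Every $w$ lies in a plane spanned by two orthonormal vectors of $\Omega$, namely $(\omega_0,\pm1)/\sqrt2$ for a suitable unit vector $\omega_0$. Hence
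$$h(w)\le\sqrt2\,h(w_0)\|w\|\qquad\text{for all }w. \tag{4.6}$$

If $p=1$, let $(w_0,y_2)$ be a unit minimizer and $\zeta:=(\hat\theta\ell^2-\mu)^{-1/2}=(1+o(1))\zeta_0$. The eigenvalue equation gives $y_2=-\tau\zeta v$, so $\|w_0\|\ge1/2$.

In both cases Lemma 4.2(i) yields $h_*:=h(w_0)\ge h_0/2$.

Draw independent uniform unit vectors $a\in\mathcal U^\perp$ and $a'\in\mathcal V^\perp$. With probability $1-o(1)$, the vectors $u,v$ belonging to $w_0$ satisfy $|a^Tu|\ge\|u_\perp\|/d$ and $|a'^Tv|\ge\|v_\perp\|/d$. Call an outcome *good* if these inequalities and the conclusions of Lemma 4.2 hold, if $\|G\|\le3$, and, for $p\ge2$, if $\|\Sigma\|_*\le\eta$. Good outcomes have probability at least $8^{-p(p+1)/2}-o(1)$. By Lemma 4.2(ii) they satisfy
$$2\tau^2\zeta\,|a^Tu|\,|a'^Tv|\ge q^{-c}\tau^2h_*^2. \tag{4.7}$$

*Step 3: An invisible perturbation lowers the minimum.* Fix a good outcome, keep $H$, and replace $G$ by $G+t\,aa'^T$. This changes none of the $q$ results. Let $\mu(t)$ be the new minimum.

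For $p=1$ let $\omega$ be the left side of (4.7). For $p\ge2$ let $\omega$ be the maximum of that expression over $w\in\Omega$. Put $t_0:=6\eta/\omega$. Then (4.7) implies
$$t_0\le24q^c\tau,\qquad t_0\tau^2h_*^2\le6q^c\eta,\qquad t_0^2\tau^2h_*^2=o(\eta). \tag{4.8}$$
We claim that the perturbed problem is admissible for $|t|<t_0$, and that $\mu(t)\le\mu(0)-\eta$ on one sixth of this interval. The condition $\|G+t\,aa'^T\|\le4$ is clear.

If $p=1$, the Rayleigh quotient of the old minimizer becomes
$$\mu(0)-2t\tau^2\zeta(a^Tu)(a'^Tv)+t^2\tau^2\zeta^2(a'^Tv)^2 .$$
For $\frac23t_0\le|t|<t_0$ and the appropriate sign of $t$, this is at most $\mu(0)-4\eta+o(\eta)$.

If $p\ge2$, let $D$ be the change in $\mathcal K$, and use
$$(\mathcal K+D)^{-1}=\mathcal K^{-1}-\mathcal K^{-1}D\mathcal K^{-1}+\mathcal K^{-1}D(\mathcal K+D)^{-1}D\mathcal K^{-1}.$$
The solution $z$ of (4.1) satisfies $\|Dz\|\le|t|\,h(w)$, and $\|(\mathcal K+D)^{-1}\|\le1$. With (4.6) we get
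$$\Sigma(t)=\Sigma+t\Sigma'+O(t^2\tau^2h_*^2),\qquad w^T\Sigma'w=-2\tau^2\zeta(a^Tu)(a'^Tv),\qquad \|\Sigma'\|\le2\tau^2h_*^2 .$$
By (4.8), $\|\Sigma(t)\|_*\le7\eta+o(\eta)$ for $|t|<t_0$, which proves admissibility. For $\frac23t_0\le|t|<t_0$ and the appropriate sign, (4.5) gives $\mu(t)\le3-3\eta+o(\eta)$. It also gives $\mu(0)\ge3-\eta-o(\eta)$. This proves the claim.

*Step 4: The probability of failure.* Let $\xi:=a^TGa'$. Condition on $H$, the $q$ results, $a$, $a'$, and $G-\xi aa'^T$. Then $\tilde\mu$ is fixed. By the conditioning property of Section 4.1 and the constant density in Step 1, the law of $\xi$ is the $N(0,1/d)$ law $\nu$, restricted to the admissible values and renormalized.

We always have $\tilde\mu\ge\mu(0)$. By Step 3, each good value of $\xi$ is therefore the center of an open interval $I$ of admissible values, on one sixth of which the algorithm fails. Since $|\xi|\le3$ and $|I|\le d^{-2}$, the density of $\nu$ varies by less than a factor $2$ on $I$. So the failing values in $I$ have measure at least $\nu(I)/12$.

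A compact set of good values is covered by finitely many such intervals, and in a minimal subcover no point lies in more than two of them. Hence the good values have at most $24$ times the measure of the admissible failing values. Integrating over the conditioning shows that the algorithm fails with probability at least $\pi_p$.

In case of failure the relative error is at least $\eta/(\mu+\eta)\ge\eta/4$. By the definitions of $\eta$ and $q$, this is at least $(c_2/k)^{4sk/p}$. ☐

**COROLLARY 4.4.** *Fix $s$, $p$, and $\kappa\ge\kappa_0(s,p)$. As $\varepsilon\to0$, the least number of products that guarantees relative error at most $\varepsilon$ on $\mathcal P(s,p,\kappa)$ is*
$$(1+o(1))\,\frac{p}{2s}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$
*The same holds for randomized algorithms with failure probability less than $\pi_p$. Algorithm 1 attains this number without knowing $s$, $p$, or $\kappa$.*

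*Proof.* By Theorems 3.4 and 4.1, the critical number $2k$ of products satisfies $(4s/p)\,k\log k=(1+o(1))\log(1/\varepsilon)$. ☐

## 5. Conclusions.

An RTLS problem can be solved globally, with a certificate and without a random start, in a number of products governed by its filter factors. On the class of Definition 2.3 this number does not depend on the dimension. Its leading term at high accuracy is determined by the order $s$ of the regularization matrix and the size $p$ of the lowest eigenvalue cluster. For $p=1$, reusing the search space in the manner of Lampe and Voss is locally optimal when the parameter is updated after every expansion.

The optimality is a worst-case statement for $\varepsilon\to0$ with $\kappa$ fixed. We do not claim that the bounds are sharp at moderate accuracy when many filter factors are close to one. The effect of rounding errors has not been analyzed.
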